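\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}
\newcommand{\proc}[1]{\textsc{#1}}
\newcommand{\Ex}{\mathbf{E}}

\title{Lower Bounds for Dynamic Reduction of MDDs\\ with Fast Node Lookup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A global constraint stored as a Multi-Valued Decision Diagram (MDD) with nodes $V$ and edges $E$ can be kept reduced during search in expected time $O(|E|\lg|V|)$ per root-to-leaf path, as shown by Tiedemann, Andersen and Pagh. Their algorithm maintains a table that finds a node from its outgoing edges, in constant expected time on Boolean domains. We prove that no data structure offering such lookups runs in linear time. In the cell-probe model with logarithmic word size, allowing randomization and any encoding of the diagram, lookups with a constant number $q$ of probes force time $\Omega(|E|\lg^{\varepsilon}|V|)$ on some Boolean MDDs, where $\varepsilon>0$ depends only on $q$. Suppose in addition that, apart from a small set of global cells, most lookups read only cells that serve $O(1)$ nodes each, as in an ordinary hash table. Then the bound is $\Omega(|E|\lg|V|)$, which is tight. The same argument gives superlinear lower bounds for online congruence closure with term lookup, and for constant-time edge lookup in general graphs under contractions.
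\end{abstract}

\section{Introduction}

Constraint solvers often store an ad-hoc constraint as a Multi-Valued Decision Diagram (MDD). As the search removes domain values, edges of the diagram disappear. If the diagram has no long edges, Generalized Arc Consistency (GAC) can be maintained in time $O(|E|)$ over a whole root-to-leaf path of the search tree \cite{Pesant,TAP}.

The loss of edges can also make two nodes identical. Merging them shrinks the diagram for the entire subtree below the current search node. Tiedemann, Andersen and Pagh \cite{TAP} perform this \emph{dynamic reduction} in expected time $O(|E|\lg|V|)$ per path. They keep all nodes in a hash table, keyed by layer and outgoing edges. When two nodes merge, the parents of the one with fewer parents are redirected and rehashed.

It is natural to hope that the logarithm can be avoided. Edges need not be redirected, since a union-find structure can tell where they lead. The obstacle is the table, because a single merge changes the keys of all the parents of a node. The aim of this paper is to prove that this obstacle is real: however the table is encoded, it must be rewritten many times over if its lookups are to remain fast.

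Section~\ref{sec:related} states our contributions and relates them to earlier work. Section~\ref{sec:search} fixes the operations and the cost model. In Section~\ref{sec:game} we study a simplified problem that retains only the keys, and in Section~\ref{sec:count} we derive lower bounds for it. Section~\ref{sec:mdd} embeds this problem in an MDD and gives the main theorems. Section~\ref{sec:other} treats other data structures.

\subsection{Related Work}\label{sec:related}

A static Boolean decision diagram can be reduced in linear time \cite{SW}. Perez and R\'egin \cite{PR} study incremental reduction after tuples are added or deleted. Dynamic reduction is a form of congruence closure, for which processing the smaller half and hashing gives time $O(N\lg N)$ on inputs of size $N$. This is due to Downey, Sethi and Tarjan \cite{DST}, and Nieuwenhuis and Oliveras \cite{NO} give an online version. The same method maintains a graph under edge contractions with constant-time edge lookup. For planar graphs, Holm et al.\ \cite{Holm} removed the logarithm.

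The best previous cell-probe lower bound that we know for any of these problems is the inverse-Ackermann bound that congruence closure inherits from union-find \cite{FS}. Bounds of the form $\Omega(N\lg N)$ are known for colour refinement and bisimulation \cite{BBG,GMV}, but only for algorithms that work by partition refinement. Our contributions are as follows.

\begin{itemize}
\item Firstly, the logarithm in \cite{TAP} cannot be removed while keeping constant-time lookups. If a lookup takes $q$ probes, then some search path costs $\Omega(|E|\lg^{\varepsilon}|V|)$, where $\varepsilon=(2q)^{-O(q)}$ (Theorem~\ref{thm:general}). This holds for every encoding and allows randomization. The hard diagrams are Boolean, and GAC alone costs $O(|E|)$ on them.

\item Secondly, for tables that do not share a cell among many nodes (Definition~\ref{def:sharing}), constant-time lookups force a cost of $\Omega(|E|\lg|V|)$ (Theorem~\ref{thm:tight}). The cells may still have arbitrary contents. The algorithm of \cite{TAP} with a chained hash table meets this condition on our instances, so it is optimal in this class.

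\item Thirdly, $N$ operations of online congruence closure with term lookup require $\Omega(N\lg\lg\lg N/\lg\lg\lg\lg N)$ probes, with no assumption on the time of individual operations. Moreover, the linear bound of \cite{Holm} does not extend to general graphs (Section~\ref{sec:other}).
\end{itemize}

All these bounds use the lookup operation. They do not cover an algorithm that reports merges but offers no lookups. Our hard diagrams are sparse, and we make no claim about dense ones.

The proofs draw on several known ideas. Dividing time into epochs is the chronogram method of Fredman and Saks \cite{FS}. Decoding from a random subset of the memory is cell sampling \cite{PTW,Larsen}, and running many independent decodings against one sample follows Katz and Trevisan \cite{KT}. Revealing frequently probed cells resembles the published bits of \cite{PT}. The new step is to compare independent futures of the same memory, and to extract information from lookups that \emph{stop at the same missing cell}.

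Lower bounds for ordinary dictionaries are known when updates must take subconstant time \cite{IP} or the structure is deterministic \cite{Dict1,Dict2}. Neither restriction is present here.

\subsection{Notation}

We follow the notation of \cite{TAP}. An MDD is a layered acyclic multigraph with one \textit{root} and one \textit{terminal}. A node $u$ lies in layer $l(u)$, and its outgoing edges carry distinct values of the variable $x_{l(u)}$. We write $C_u$ for the set of pairs (child, value) describing these edges. An edge is \emph{long} if it skips a layer. The MDD is \emph{uniqueness reduced} if distinct nodes of a layer have distinct sets $C_u$. It is \emph{fully reduced} if, in addition, no node sends all values of its variable to one child.

The sets $V$ and $E$ always refer to the initial diagram. The \emph{current} diagram is obtained by deleting the edges that contradict the assignments made so far, deleting whatever is no longer on a path from \textit{root} to \textit{terminal}, and merging nodes until the result is uniqueness reduced. Our results also hold if the diagram is kept fully reduced according to the current domains.

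We write $[\kappa]=\{0,\ldots,\kappa-1\}$ and $\lg=\log_2$. The \emph{density} of $W\subseteq U$ is $|W|/|U|$.

\section{Searching with a reduced MDD}\label{sec:search}

The input gives the nodes the \emph{names} $1,\ldots,|V|$. A merged node may be referred to by the name of any node merged into it. We require three operations.
\begin{itemize}
\item \proc{Init} receives a fully reduced MDD.
\item \proc{Assign}$(x,v)$ restricts the domain of $x$ to $v$.
\item \proc{Lookup}$(l,C)$ returns a name of the current node $u$ with $l(u)=l$ and $C_u=C$. If there is no such node, it may return anything.
\end{itemize}
The last operation is the table access behind the redundancy check in \cite{TAP}. That algorithm supports it in expected time $O(|C|)$, once we add a table translating names to current nodes. Relabelling the smaller class at each merge maintains this name table in total time $O(|V|\lg|V|)$.

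We work in the cell-probe model \cite{Yao}. The memory consists of cells with $w$-bit contents and $w$-bit addresses, where $w=\Theta(\lg|V|)$. It is initially zero and holds all state between operations. Computation and access to a random string are free. The \emph{cost of a path} in the search tree is the number of cell writes made by \proc{Init} and by the calls to \proc{Assign} on the path. A stored copy of the input counts as $O(|E|)$ writes. A lower bound on this cost is also a lower bound on word-RAM time.

Our tight bound needs one more notion. At a given search node, consider the calls \proc{Lookup}$(l(u),C_u)$ for all current nodes $u$, each started from the same memory and with every child given by its least name. The \emph{load} of a cell is the number of these calls that probe it.

\begin{definition}[Sharing]\label{def:sharing}
An implementation has \emph{sharing} $b\ge1$ on a search path if, at every search node of the path, at most $|V|^{9/10}$ cells can be declared \emph{exempt} so that the following holds. The expected number of the above calls that probe a non-exempt cell of load more than $b$ is at most $|V|/20$.
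\end{definition}

The exempt cells may depend on the input, the assignments so far and the random string. They account for global data, such as the description of a hash function.

\section{Merging keys}\label{sec:game}

In this section we set the diagram aside. We keep only a set of keys, each a tuple of eight symbols, and we let the symbols merge at random.

\subsection{The merging game}

Let $L$ be even and put
\[
m=2^{30L},\qquad k_s=2^{6L-s},\qquad U_s=[k_s]^8\qquad(0\le s\le L).
\]
Thus $k:=k_0=m^{1/5}$ and $k_L=m^{1/6}$. The word size satisfies $L\le w\le\omega L$ for a constant $\omega$. Throughout, $L$ is sufficiently large in terms of $\omega$.

The \emph{keys} $y=(y_1,\ldots,y_m)$ are a uniformly random sequence of distinct elements of $U_0$. In \emph{stage} $s=1,\ldots,L$, an independent and uniformly random two-to-one map $g_s:[k_{s-1}]\to[k_s]$ is revealed. Maps act on tuples coordinatewise. We put $G_s=g_s\circ\cdots\circ g_1$ and $y_i^s=G_s(y_i)$. Keys rarely coincide: for all $i$ and $s$,
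\begin{equation}\label{eq:unique}
\Pr[\,y_i^s=y_{i'}^s\text{ for some }i'\ne i\,]\le m/|U_s|\le m^{-1/3}.
\end{equation}

A \emph{scheme with $q$ probes} consists of an independent random string $\xi$, memories $M_0,\ldots,M_L$, and a query algorithm. The memory $M_s$ is an arbitrary function of $\xi,y,g_1,\ldots,g_s$. The query algorithm receives $\xi,g_1,\ldots,g_s$ and an element of $U_s$. It makes at most $q$ adaptive probes, whatever the memory contains, and outputs a number.

The \emph{cost} is the number of non-zero cells of $M_0$, plus the sum over $s$ of the number of cells in which $M_s$ differs from $M_{s-1}$. We assume that the expected cost is at most $\tau m$, where $\tau\ge1$.

A \emph{trial} picks $s\in\{L/2+1,\ldots,L\}$ and $i\in\{1,\ldots,m\}$ uniformly and independently of everything else, and runs the query $y_i^s$ on $M_s$. It \emph{succeeds} if the output is $i$. A given stage lies among $s-t+1,\ldots,s$ for at most $t$ values of $s$. Hence, for $t\le L/2$,
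\begin{equation}\label{eq:window}
\Ex[\text{number of cells changed in stages }s-t+1,\ldots,s]\le 2t\tau m/L.
\end{equation}

\subsection{Boxes and short messages}

Let $\pi$ be the composition of the maps of $t\le L/2$ consecutive stages. Write $[\kappa]$ for its domain, and put $T=2^t\le m^{1/60}$. By symmetry, each fibre of $\pi$ is a uniformly random $T$-subset of $[\kappa]$. A \emph{box} of $\pi$ is a product of eight fibres. It is the set of old tuples that one new tuple may have come from. A sparse set that is fixed before $\pi$ is chosen fills only a small part of every box.

\begin{lemma}\label{lem:box}
Fix at most $m^2$ subsets of $[\kappa]^8$, each of density at most $m^{-2/5}$. With probability at least $1-1/m$, none of them contains more than a $1200/T$ fraction of any box of $\pi$.
\end{lemma}
\begin{proof}
Let $\eta=m^{-1/20}$ and let $W$ be one of the sets. While some axis-parallel line contains between $1$ and $\eta\kappa$ remaining points of $W$, remove these points and call them a \emph{piece}. Suppose that points remain at the end. Then every axis-parallel line meeting the remainder contains more than $\eta\kappa$ of its points. By induction on the dimension, the remainder has more than $(\eta\kappa)^8$ points, which contradicts the density of $W$. So $W$ is partitioned into pieces, with at most one piece for each of the $8\kappa^7\le 8m^{7/5}$ lines.

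View a piece as a subset of $[\kappa]$ through the free coordinate of its line. A given fibre contains $150$ or more of its points with probability at most $(T\eta)^{150}\le m^{-5}$. Over all sets, pieces and fibres, the probability that this happens is at most $m^2\cdot8m^{7/5}\cdot m^{1/5}\cdot m^{-5}\le1/m$. A box has $T^8$ points and meets $8T^7$ lines, so otherwise it contains at most $1200\,T^7$ points of $W$. \qed
\end{proof}

We also need a standard consequence of the data processing inequality: a short message cannot confine many keys to sparse sets.

\begin{lemma}\label{lem:info}
Let $R$ be independent of $y$, and let $B$ be a message from a prefix-free code with expected length at most $\beta m$. Suppose that $(R,B)$ determines sets $Q_1,\ldots,Q_m\subseteq U_0$. For an independent uniform index $i$ and an independent uniform $z\in U_0$, put $\alpha=\Pr[y_i\in Q_i]$ and $\gamma=\Pr[z\in Q_i]$. Then $\alpha\lg(1/\gamma)\le\beta+2$.
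\end{lemma}
\begin{proof}
Each $y_i$ is uniform in $U_0$, and $H(y)\ge m(\lg|U_0|-1)$ because $|U_0|\ge2m$. Also $I(y;R,B)\le H(B\mid R)\le\beta m$. Therefore
\[
\sum_i I(y_i;R,B)\le m\lg|U_0|-H(y\mid R,B)\le(\beta+1)m.
\]
So the relative entropy of $(i,R,B,y_i)$ with respect to $(i,R,B,z)$ is at most $\beta+1$. By data processing, it is at least
\[
\alpha\lg\frac{\alpha}{\gamma}+(1-\alpha)\lg\frac{1-\alpha}{1-\gamma}\ \ge\ \alpha\lg\frac1\gamma-1 .
\]
The lemma follows. \qed
\end{proof}

\subsection{Answering from an old memory}

We now show that a memory which is $t$ stages old must be substantially corrected before it can answer queries. Suppose that it needed no correction. Then it would work for many independent choices of the next $t$ stages. Reveal a small sample of its cells, and follow the queries for one stored key in all these futures. Either some query finishes inside the sample, or two of them stop at the same missing cell. For a random tuple such a meeting is about $T$ times less likely, because a query sees only the box of the tuple. The sample would thus reveal about $t$ bits of each key, which is more than it contains.

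A \emph{patch} $A$ is a set of cells with new contents. It may depend on $s,\xi,y,g_1,\ldots,g_s$, but not on $i$. We write $M[A]$ for the memory $M$ overwritten by $A$.

\begin{lemma}\label{lem:main}
Let $1\le t\le L/2$, let $1\le q\le L$, and let $0<p\le1$ satisfy $p^{-q}\le m^{1/20}$. If the trial succeeds with probability at least $1/2$ when it is run on $M_{s-t}[A]$ instead of $M_s$, then
\[
t\ \le\ \lg q+25+24w\Bigl(p\tau+p^{-q}\,\frac{\Ex|A|}{m}\Bigr).
\]
\end{lemma}
\begin{proof}
Put $T=2^t$, $U=U_{s-t}$, $M=M_{s-t}$ and $J=\lceil p^{-q}\rceil$. Then $1\le Jp^q\le2$ and $J\le m^{1/10}$. We construct the objects of Lemma~\ref{lem:info}. The sets $Q_i$ are defined inside $U$, and we identify them with their preimages in $U_0$, which have the same density.

\medskip\noindent\emph{The public data.}
Let $R$ consist of $s,\xi,g_1,\ldots,g_{s-t}$ and the following independent choices:
\begin{itemize}
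\item $J$ \emph{futures}, each a fresh copy of $(g_{s-t+1},\ldots,g_s)$, with compositions $\pi_1,\ldots,\pi_J$;
\item a set $Z$ containing each address independently with probability $p$;
\item uniform numbers $\theta_1,\ldots,\theta_J\in[0,1]$.
\end{itemize}
This data is independent of $y$.

\medskip\noindent\emph{The message.}
Let $A_j$ be the patch in future $j$. For $z\in U$, \emph{run} $(j,z)$ is the execution, in future $j$, of the query $\pi_j(z)$ on $M[A_j]$. A cell is \emph{popular} for $j$ if run $(j,z)$ probes it for more than an $m^{-1/2}$ fraction of all $z\in U$. At most $q\sqrt m$ cells are popular for $j$. Let $A_j^+$ consist of $A_j$ and these cells, with their contents in $M[A_j]$.

The message $B$ lists the non-zero cells of $M$ with addresses in $Z$, and then lists $A_1^+,\ldots,A_J^+$. We use $2w+1\le3w$ bits per cell and one bit to end each list. The expected length is at most
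\[
3w\bigl(p\tau m+J\,\Ex|A|+Jq\sqrt m\bigr)+J+1\le\beta m,
\]
where
\begin{equation}\label{eq:beta}
\beta=6w\bigl(p\tau+p^{-q}\,\Ex|A|/m\bigr)+1 .
\end{equation}

\noindent\emph{The sets.}
The \emph{trace} of run $(j,z)$ is the sequence of distinct addresses outside $A_j^+$ that it probes, in order of first probe. Traces do not depend on $Z$ or on the numbers $\theta_j$. The \emph{depth} $d\le q$ of the run is the length of the longest prefix of its trace that lies in $Z$. If this prefix is the whole trace, the run \emph{finishes}. Otherwise it \emph{stops} at the next address. The run \emph{collides} if it stops at the same address as some run $(j',z)$ with $j'<j$. It is \emph{selected} if $\theta_j\le p^{\,q-d}$. Selection compensates for the fact that small depths are more likely than large ones.

Let $Q_i$ contain all $z$ for which some run $(j,z)$ is selected and either collides or finishes with output $i$. From $(R,B)$ one can simulate every run until it stops or finishes, since an unlisted cell in $Z$ holds zero in $M$. Hence $(R,B)$ determines the sets $Q_i$.

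\medskip\noindent\emph{Stored keys: $\alpha\ge1/4$.}
Fix everything except $Z$ and the $\theta_j$, and put $z=y_i^{s-t}$. Call $j$ \emph{correct} if the complete run $(j,z)$ outputs $i$. Let $J'$ be the number of correct $j$.

Go through the runs $(1,z),\ldots,(J,z)$ in order. In each, reveal membership in $Z$ along the trace until the run stops or finishes, and then reveal $\theta_j$. When run $j$ begins, the addresses known to be outside $Z$ are exactly those at which earlier runs stopped. Let $d$ be the length of the longest prefix of its trace that avoids these addresses. Each address in this prefix is either known to be in $Z$ or not yet revealed. So the prefix lies in $Z$ with conditional probability at least $p^d$. In that case the run has depth exactly $d$, it collides or finishes, and it is selected with probability $p^{\,q-d}$.

Thus each correct run puts $z$ in $Q_i$ with probability at least $p^q\ge1/J$, whatever happened before. It follows that $z\in Q_i$ with probability at least $1-e^{-J'/J}\ge J'/(2J)$. Each future is distributed as the true one, so $\Ex[J'/J]\ge1/2$ by the hypothesis. This gives $\alpha\ge1/4$.

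\medskip\noindent\emph{Random tuples: $\gamma\le2^{13}q/T$.}
Let $z$ and $i$ be uniform and independent of everything else, and fix $j$. Run $(j,z)$ has depth $d$ with probability at most $p^d$. It is therefore selected with probability at most $(q+1)p^q$. The probability that it is selected and finishes with output $i$ is at most $(q+1)p^q/m$.

For an address $c$, let $W_c$ be the set of $z'\in U$ such that some run $(j',z')$ with $j'<j$ stops at $c$. A run never stops at a cell that is popular for its own future. So $W_c$ has density at most $Jm^{-1/2}\le m^{-2/5}$. At most $J|U|\le m^2$ of these sets are non-empty, and given $s$ they are independent of future $j$. By Lemma~\ref{lem:box}, except with probability $1/m$, every $W_c$ contains at most a $1200/T$ fraction of every box of $\pi_j$.

All points of one box of $\pi_j$ have the same run in future $j$. In particular, they agree on whether it is selected and on the address $c$, if any, at which it stops. The colliding points of the box are those in $W_c$. So run $(j,z)$ is selected and collides with probability at most $(q+1)p^q\cdot1200/T+1/m$. Summing over $j$ gives
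\[
\gamma\le2(q+1)\Bigl(\frac{1200}{T}+\frac1m\Bigr)+\frac Jm\le\frac{2^{13}q}{T}.
\]

Lemma~\ref{lem:info} now yields $t-\lg q-13\le4(\beta+2)$. Substituting (\ref{eq:beta}) completes the proof. \qed
\end{proof}

\section{Counting the changed cells}\label{sec:count}

We apply Lemma~\ref{lem:main} with two different patches, and then examine how much a count of changed cells can prove.

\subsection{Bounded sharing}

In the game, the load of a cell at stage $s$ is the number of distinct tuples among $y_1^s,\ldots,y_m^s$ whose query on $M_s$ probes it. Let at most $3m^{9/10}$ cells be exempt at stage $s$, depending on $\xi,y,g_1,\ldots,g_s$. A trial is \emph{$b$-light} if every non-exempt cell that it probes has load at most $b$. If few cells change, most light queries notice no change outside the exempt cells, and these form a very small patch.

\begin{lemma}\label{lem:light}
Let $1\le q\le L^{2/3}$ and $b\ge1$. If the trial succeeds and is $b$-light with probability at least $3/4$, then
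\[
\tau>\frac{L}{8b(\lceil\lg q\rceil+27)} .
\]
\end{lemma}
\begin{proof}
Put $t=\lceil\lg q\rceil+27$ and suppose that $\tau\le L/(8bt)$. Let $A$ consist of the exempt cells with their contents in $M_s$. One query succeeds for at most one index $i$, so a cell of load at most $b$ is probed for at most $b$ successful indices. By (\ref{eq:window}), the probability that the trial succeeds, is $b$-light, and probes a non-exempt cell changed in the last $t$ stages is at most $2bt\tau/L\le1/4$. Every other successful $b$-light trial runs identically on $M_{s-t}[A]$. The success probability on that memory is therefore at least $1/2$.

Take $p=1/(24w\tau)$. Then $p^{-q}\le(24\omega L^2)^q\le m^{1/20}$, and Lemma~\ref{lem:main} gives
\[
t\le\lg q+25+1+72\,w\,m^{-1/20}<\lg q+27 ,
\]
a contradiction. \qed
\end{proof}

\subsection{Arbitrary encodings}

In general a few recently written cells may serve all queries. We put such cells into the patch. To decide what counts as recent, we divide the past into more epochs than a query can visit.

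\begin{lemma}\label{lem:general}
If a scheme with $q\ge1$ probes succeeds with probability at least $3/4$, then $144\,\omega\tau>L^{\varepsilon}$, where $\varepsilon=(q+2)^{-4q}$.
\end{lemma}
\begin{proof}
Put $\lambda=144\,\omega\tau$ and $h=3q$. Define $a_0=1$ and $a_j=(q+1)(a_{j-1}+1)$. Since $a_j+1\le(q+2)(a_{j-1}+1)$, we have $a_h<2(q+2)^{3q}\le1/\varepsilon$. It suffices to derive a contradiction from $\lambda^{a_h}\le L$. Note that this assumption implies $q\le L$.

For $0\le j\le h$ put $r_j=L/\lambda^{a_j}$ and $t_j=\lfloor r_j\rfloor$. Then $L/2\ge t_0\ge\cdots\ge t_h\ge1$. For $1\le j\le h$, a cell belongs to \emph{epoch} $j$ if its last change up to stage $s$ occurred in one of the stages $s-t_{j-1}+1,\ldots,s-t_j$. A query probes cells from at most $q$ of the $3q$ epochs. So there is a fixed $j$ such that, with probability at least $\frac34\cdot\frac23=\frac12$, the trial succeeds and avoids epoch $j$.

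Let $A$ consist of the cells changed in the last $t_j$ stages, with their contents in $M_s$. By (\ref{eq:window}), $\Ex|A|\le2r_j\tau m/L$. The memories $M_s$ and $M_{s-t_{j-1}}[A]$ agree outside epoch $j$, so the trial succeeds on the latter with probability at least $1/2$.

Take $p=\lambda^{-(a_{j-1}+1)}$. Then $r_{j-1}=\lambda pL$ and $r_j=p^{\,q+1}L$. As $r_j\ge1$, we have $p^{-q}\le L\le m^{1/20}$. Lemma~\ref{lem:main} with $t=t_{j-1}$ gives
\[
r_{j-1}-1\ \le\ \lg q+25+24w(p\tau+2p\tau)\ \le\ \lg q+25+r_{j-1}/2 .
\]
Hence $r_{j-1}\le2\lg q+52$. But $r_{j-1}=\lambda p^{-q}r_j\ge144^{\,q+1}$, a contradiction. \qed
\end{proof}

\subsection{Limits of counting writes}

The exponent in Lemma~\ref{lem:general} must tend to zero with $q$, and lightness cannot be dropped from Lemma~\ref{lem:light}. The reason is that short references to older keys can be packed many to a cell. A similar use of short back-pointers appears in \cite{IP}.

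\begin{proposition}\label{prop:limit}
For every integer constant $d\ge1$ there is a scheme with $O(d)$ probes, cost $O(m\lg^{1/d}m)$ and success probability $1-o(1)$.
\end{proposition}
\begin{proof}
Any set of at most $m$ elements from a universe of polynomial size has an injection into $[m]$ that is stored in $O(m)$ bits and evaluated with $O(1)$ probes \cite{HT}. So a table assigning $f$ bits to each element, where $1\le f=O(w)$, takes $O(mf/w)$ cells and is read with $O(1)$ probes. At stage $0$ we store such a table mapping $y_i$ to $i$.

Let $h=\lfloor L^{1/d}\rfloor+1$. At stage $s\ge1$, let $h^j$ be the largest power of $h$ dividing $s$, so that $j<d$. Let $s'\ge0$ be the largest multiple of $h^{j+1}$ below $s$. For each current key, choose a key of stage $s'$ that maps to it, and store its rank among the $2^{8(s-s')}$ preimages in $U_{s'}$. This table takes $O(mh^{j+1}/w)$ fresh cells. At most $L/h^j$ stages have a given $j$, so the total cost is $O(dmh)$.

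A query follows the ranks back to stage $0$. It takes at most $d$ steps, because $j$ increases along the way. The answer is right whenever no other key coincides with $y_i^s$, so (\ref{eq:unique}) bounds the failure probability. \qed
\end{proof}

This scheme reads all keys in every stage, so it is not a faster algorithm. It shows that a logarithmic lower bound for arbitrary encodings in this game would have to charge for reads as well.

\section{Constructing the MDD}\label{sec:mdd}

We now build a Boolean MDD in which the keys are nodes and the stages are carried out by branching. The diagram depends on $y$ but not on the maps $g_s$. We describe it from the bottom up.

\subsection{The diagram}

\subsubsection{Tail.}
There are $\lg(8k_L)$ last variables. The first layer of the tail has a node $(j,a)$ for each $j\in\{1,\ldots,8\}$ and $a\in[k_L]$. Each of these nodes accepts exactly one assignment to the last variables, a different one for each node. Common suffixes are shared.

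\subsubsection{Blocks.}
Above the tail lie blocks $1,\ldots,L$, numbered from the top. In block $s$ put $\kappa=k_{s-1}$. Every layer of the block has a node $(j,a)$ for each $j\in\{1,\ldots,8\}$ and $a\in[\kappa]$. All edges lead to the next layer and preserve $j$.

Fix a sequence of at most $\kappa^2$ adjacent transpositions such that every permutation of $[\kappa]$ is the composition of a subsequence. The comparisons of bubble sort form such a sequence. The block has two layers for each transposition $\sigma$ in the sequence, followed by one final layer. The edges change $a$ as follows.
\[
\begin{array}{l|c|l}
 & \ \text{value }0\ & \ \text{value }1\\ \hline
\text{first layer for }\sigma & a & \ (\sigma(a)+2)\bmod\kappa\\
\text{second layer for }\sigma\ & a & \ (a-2)\bmod\kappa\\
\text{final layer} & \lfloor a/2\rfloor & \ \bigl(\lfloor a/2\rfloor+1+(a\bmod2)\bigr)\bmod(\kappa/2)
\end{array}
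\]
The shifts only serve to keep the diagram fully reduced.

\subsubsection{Tuple nodes.}
Write $N_{\{j\}}(a)$ for the node $(j,a)$ in the first layer of block $1$. Above it lie three layers of nodes $N_I(a)$, where $I$ is an interval of coordinates and $a\in[k]^I$. If $I_0$ and $I_1$ are the two halves of $I$, then the edge of $N_I(a)$ with value $v$ leads to $N_{I_v}(a|_{I_v})$.

The lowest of these layers has all nodes with $I\in\{\{1,2\},\{3,4\},\{5,6\},\{7,8\}\}$. The next has all nodes with $I=\{1,\ldots,4\}$ or $I=\{5,\ldots,8\}$, which we call left and right \emph{half nodes}. The third has only the $m$ \emph{key nodes} $N_{\{1,\ldots,8\}}(y_i)$.

\subsubsection{Top.}
A complete binary tree on $\lg m$ variables has the key nodes as its leaves.

\medskip
Key node $i$ has the name $i$, and the half nodes have names that do not depend on $y$. A given half node has no parent with probability at most $(1-k^{-4})^m\le\exp(-m^{1/5})$. So, with probability $1-o(1)$, every half node has a parent. We call such a $y$ \emph{regular}.

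For regular $y$, every node lies on a path from \textit{root} to \textit{terminal}. No edge is long, no node has two edges to the same child, and the nodes of each layer have distinct sets $C_u$. The MDD is therefore fully reduced. The blocks and the tail have $O(k^3)$ nodes, so
\[
|V|=2m+O(m^{4/5}),\qquad m\le|E|\le5m .
\]

\subsection{The search path}

The search branches on the variables of blocks $1,\ldots,L$, in their fixed order from the top. For block $s$, choose a permutation $\varphi$ of $[k_{s-1}]$ with $\lfloor\varphi(a)/2\rfloor=g_s(a)$ for all $a$, and a subsequence of the transpositions that composes to $\varphi$. Set both variables of a transposition to $1$ if it is in the subsequence, and both to $0$ otherwise. Set the final variable to $0$. After block $L$, continue to any solution.

Each assigned layer maps its nodes onto those of the next layer. Hence no node becomes invalid during the $L$ blocks, and propagation removes no value of an unassigned variable. Our \emph{hard distribution} is that of this diagram and path, conditioned on $y$ being regular.

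\begin{lemma}\label{lem:simulate}
After block $s$ has been assigned, two tuple nodes $N_I(a)$ and $N_{I'}(a')$ of the same layer are merged if and only if $I=I'$ and $G_s(a)=G_s(a')$. None of the three layers of tuple nodes contains a node with both edges leading to the same child.
\end{lemma}
\begin{proof}
Reduction merges two nodes of a layer exactly when they accept the same assignments from the current domains. The node $N_{\{j\}}(a)$ has a single path through the assigned blocks, and this path ends in $(j,G_s(a))$. The nodes of that layer accept pairwise different sets, because the diagram from there down is unchanged and reduced. This proves the criterion for $|I|=1$. It follows for larger $I$ by induction, since two such nodes merge exactly when their corresponding children do. The two children of a tuple node have different intervals, so they are never merged. \qed
\end{proof}

By the last statement, full reduction according to the current domains yields the same half nodes and key nodes.

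\subsection{Complexity}

In the following two theorems, $q$ is a positive integer and $\tau_0\ge1$. We consider any implementation with these properties on the hard distribution:
\begin{itemize}
\item a \proc{Lookup} for an existing node takes at most $q$ probes in expectation and errs with probability at most $1/20$;
\item the expected cost of the path is at most $\tau_0|E|$.
\end{itemize}
The hidden constants depend only on the constants in $w=\Theta(\lg|V|)$.

\begin{theorem}\label{thm:general}
We have $\tau_0=\Omega(\lg^{\varepsilon}|V|)$, where $\varepsilon=(20q+2)^{-80q}$. In particular, a cost of $O(|E|)$ per path requires
$q=\Omega(\lg\lg\lg|V|/\lg\lg\lg\lg|V|)$.
\end{theorem}
\begin{proof}
We turn the implementation into a scheme. For regular $y$, let $M_0$ be the memory after \proc{Init} and let $M_s$ be the memory after block $s$. For other $y$, let all memories be zero. The expected cost is at most $5\tau_0m$.

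A query $z\in U_s$ specifies a current left half node and a current right half node. By Lemma~\ref{lem:simulate}, their least names can be computed from $z$ and $g_1,\ldots,g_s$ without probes. The query simulates \proc{Lookup} in the key layer with these two children, and gives up after $20q$ probes. If $z=y_i^s$ and no other key coincides with it, then $i$ is the only right answer. By (\ref{eq:unique}) and Markov's inequality, the trial succeeds with probability at least $9/10-o(1)$.

Lemma~\ref{lem:general} gives the first claim, since $L=\Theta(\lg|V|)$. If $\tau_0=O(1)$, then $1/\varepsilon=\Omega(\lg L)$. Hence $q\lg(2q)=\Omega(\lg\lg L)$, which gives the second claim. \qed
\end{proof}

\begin{theorem}\label{thm:tight}
If the implementation also has sharing $b$ on the hard paths, and $q\le\sqrt{\lg|V|}$, then
\[
\tau_0=\Omega\Bigl(\frac{\lg|V|}{b\lg(2q)}\Bigr).
\]
For constant $b$ and $q$, the expected cost of the path is $\Omega(|E|\lg|V|)$.
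\end{theorem}
\begin{proof}
Use the same scheme, with the exempt cells of Definition~\ref{def:sharing}. There are at most $|V|^{9/10}\le3m^{9/10}$ of them. The queries for stored keys are truncations of calls considered in that definition, so their loads are no larger. Each call succeeds for at most one index $i$. The trial therefore succeeds without being $b$-light with probability at most $|V|/(20m)=1/10+o(1)$. It succeeds and is $b$-light with probability at least $4/5-o(1)\ge3/4$. As $20q\le L^{2/3}$, Lemma~\ref{lem:light} applies. \qed
\end{proof}

To see that this is tight, run the algorithm of \cite{TAP} with a universal hash function and chaining in at least $|V|$ buckets. The cells of a bucket, and the records of its nodes, are probed only by calls for nodes of that bucket. The bucket of a given node has expected size at most $2$. So the expected number of nodes in buckets of size more than $80$ is at most $|V|/40$.

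The only other cells probed hold the hash function and the name table entries of children. We exempt the hash function and the entries of the $O(m^{4/5})$ nodes below the key layer. Every other node has at most one parent until it is merged. It can be merged only if the leftmost key below it coincides with another key, so by (\ref{eq:unique}) the expected number of such nodes is $o(m)$. The algorithm thus has constant sharing, on average over the hard distribution, and this average is all that the proof of Theorem~\ref{thm:tight} uses. Its lookups take constant expected time and its expected cost is $O(|E|\lg|V|)$.

\section{Application to other data structures}\label{sec:other}

The hard diagrams are also Case DAGs with one-value intervals, and AND/OR MDDs whose pseudo-tree is a chain. Both theorems therefore apply to the dynamic reduction that \cite{TAP} proposes for these structures. The merging game also embeds in two problems outside constraint programming. In this section answers are always correct, time is measured in expected probes, and words have logarithmic size. The bounds hold for infinitely many input sizes $N$.

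\subsection{Congruence closure}

In the flattened form used in \cite{NO}, equations $a=b$ and $f(a,b)=c$ between constants arrive online. A \emph{term lookup} receives constants $a,b$ and returns a constant that the equations force to equal $f(a,b)$, if there is one.

\begin{corollary}
If term lookups take constant time, then some sequence of $N$ equations takes time $\Omega(N\lg^{\varepsilon}N)$, where $\varepsilon>0$ depends on the lookup time. With no assumption on individual operations, some sequence of $N$ equations and term lookups takes time $\Omega(N\lg\lg\lg N/\lg\lg\lg\lg N)$.
\end{corollary}
\begin{proof}
Take a constant for each half node, and further constants $c_1,\ldots,c_m$. Insert $f(a_i,b_i)=c_i$, where $a_i$ and $b_i$ are the two halves of $y_i$. In stage $s$, equate half nodes on the same side that have the same image under $G_s$. Fewer than $2k^4$ equations suffice for all stages together. If no other key coincides with $y_i^s$, then a lookup on representatives of its halves must return $c_i$. Truncating lookups by Markov's inequality and applying Lemma~\ref{lem:general} proves the first claim.

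For the second, follow each stage by $n'=\lfloor m/L\rfloor$ lookups of independent random keys. There are at most $3m$ operations. Let their expected total time be at most $\tau m$, where $\tau\ge2$. Choose $\nu\in\{1,\ldots,n'\}$ uniformly, and include $\nu$ and the indices of the queried keys in $\xi$. For $s\ge1$, let $M_s$ be the memory just before lookup number $\nu$ of stage $s$. The expected cost of these memories is at most $\tau m$.

The query algorithm simulates a lookup and keeps its writes private. Since $M_s$ does not depend on the index used by lookup number $\nu$ of stage $s$, a trial has the same expected time as that lookup. This is at most $\tau m/(n'L/2)\le3\tau$. Truncation at $q=\lceil60\tau\rceil$ probes leaves success probability at least $3/4$. Lemma~\ref{lem:general} gives $(q+2)^{4q}\lg(144\,\omega\tau)>\lg L$, and hence $\tau\lg\tau=\Omega(\lg\lg L)$. \qed
\end{proof}

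\subsection{Contracting graphs}

The structure of Holm et al.\ \cite{Holm} handles any sequence of contractions in a planar graph in linear expected total time. Given two current vertices, it returns an edge joining them, if there is one, in constant time. This is impossible for general graphs.

\begin{corollary}
If such edge lookups take constant time, then for some graph with $N$ edges, initialization and some sequence of contractions take time $\Omega(N\lg^{\varepsilon}N)$, where $\varepsilon>0$ depends on the lookup time.
\end{corollary}
\begin{proof}
The vertices are the $2k^4$ half nodes, and edge $i$ joins the two halves of $y_i$. Also join any two half nodes on the same side that differ in exactly one coordinate. This adds fewer than $4k^5=4m$ edges. The half nodes on one side with a given image under $G_s$ form a product set, which the added edges connect. So each stage can be carried out by contractions.

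After each stage we write down the current vertex of every half node, at a total cost of $O(Lk^4)=o(m)$. A query reads two entries of this table and looks up an edge between them. Only the edges $1,\ldots,m$ join the two sides, so the answer is $i$ whenever no other key coincides with $y_i^s$. Truncation and Lemma~\ref{lem:general} finish the proof. \qed
\end{proof}

\section{Conclusion}

Keeping an MDD reduced, with constant-time node lookup, is asymptotically more expensive than keeping it arc consistent, even on Boolean domains. For tables with constant sharing, the $O(|E|\lg|V|)$ bound of Tiedemann, Andersen and Pagh is optimal. For arbitrary encodings, the logarithm can at best be replaced by a smaller positive power of itself. We have not determined whether packing many nodes into a word really gives such a gain in running time, and Proposition~\ref{prop:limit} shows that counting writes in the merging game cannot rule it out. Our bounds also leave open whether the merges alone can be reported in linear time when no lookups are required.

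\end{document}
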